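# The Price of Unknown Thresholds: Constrained MDPs against Clairvoyant Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic constrained Markov decision processes (CMDPs) whose safety thresholds move arbitrarily and are observed only through noisy signals. The learner competes with a clairvoyant schedule that knows all future thresholds and may fall up to $K$ episodes' worth behind them. We show that the minimax rate of regret plus violation over $T$ episodes is $\tilde\Theta(\sqrt T+T^{1/3}K^{2/3})$, whereas earlier methods for such benchmarks give $\sqrt{KT}$. One algorithm, *Ratcheted Augmented-Penalty Thresholding* (RAPT), attains this regret for all $K$ at once, with violation $\tilde O(\sqrt T)$. The lower bound holds on a known CMDP with two states and two actions. For one constraint we also determine the price of each individual CMDP, up to constants and one logarithm. To lose $\varepsilon$ per episode, the learner needs $N(\varepsilon)$ times the slack of the schedule, where $N(\varepsilon)$ policies are needed to approximate the reward–safety frontier.

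## 1 Introduction

Safe reinforcement learning is commonly modelled by a CMDP, in which an agent maximises reward while keeping other cumulative quantities above given thresholds [1, 2]. Zuo and He [3] treat the thresholds as unknown. Their agent receives threshold signals whose law does not depend on its actions, and it obtains the same $\tilde O(\sqrt T)$ order of regret and violation as with known thresholds. They motivate their Growing-Window estimator by thresholds that evolve, but analyse a stationary environment.

Once thresholds move, knowing them has a use that estimation cannot replace. An agent with some slack can postpone its obligations when the thresholds are about to fall, and settle them before the thresholds rise. This leads to the following question:

> *How much reward is it worth to know the thresholds in advance, when only the thresholds move?*

Our **contributions** are as follows.

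- **The minimax price.** Against schedules with slack $K$, RAPT has regret $\tilde O(\sqrt T+T^{1/3}K^{2/3})$ and violation $\tilde O(\sqrt T)$ in an unknown CMDP. It needs neither $K$ nor a bound on the variation of the thresholds (Theorem 2). A lower bound matches the rate (Theorem 3). Foresight therefore leaves the rate unchanged until $K\approx T^{1/4}$.
- **A square law.** If the learner's violation on every interval must stay below $B$, the price is $\tilde\Theta(TK^2/B^2)$ for $B$ from the statistical error up to $T^{1/3}K^{2/3}$ (Theorems 1 and 3). No curvature is assumed, and the number of constraints enters only logarithmically.
- **The price of a given CMDP.** For one constraint, the trade-off is governed by the number of policies that approximate the frontier. We prove upper and lower bounds for every CMDP (Theorem 4).

**Related Works.** Neely [4] competes with lookahead over frames of length $K$ and pays $O(TK/B)$ at backlog $O(B)$. Liang and Modiano [5] show that window benchmarks can be matched to within $O(K)$ by replaying the previous window. They also introduce the harder bounded-backlog benchmark used here. Their lower bound for it is linear in $K$, and their reduction to windows of length $W$ costs $W+TK/W$, which is $\sqrt{KT}$ at best. Braverman et al. [6] obtain a $\sqrt{KT}$ term for a related benchmark, and use a random walk to prove it necessary when *rewards* move. We show that the answer lies strictly between $K$ and $\sqrt{KT}$ when only thresholds move. Fixed comparators are treated in [7, 8] and, with noisy constraint values and interval violation, in [9].

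Our penalty combines the exponential method of multipliers [10] with the exponential queue potentials of [9, 11]. The square law is an adversarial counterpart of the Berry–Gallager law for stochastic queues [12]. Our ratchet adapts the weight doubling of Even-Dar et al. [13]. The two-state CMDP uses a dyadic approximation of the parabola, an idea from neural network approximation [14, 15]. The number $N(\varepsilon)$ is an additive version of the size of a convex Pareto set [16].

## 2 Preliminaries

**Constrained Markov decision process.** There are $S$ states, $A$ actions, horizon $H$ and a fixed initial state. The transitions $p_h$, mean rewards $r_h$ and mean constraint functions $g_{i,h}$, $i\in[m]$, are unknown and the same in every episode. The agent sees samples in $[0,1]$ of the rewards and constraints along its trajectory.

**Value vectors.** We divide all values and thresholds by $H$, so multiplying our bounds by $H$ restores the units of [3]. A policy $\pi$ has the value vector
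$$(r(\pi),g(\pi))=(V_r^\pi,V_{g_1}^\pi,\dots,V_{g_m}^\pi)/H .$$
These vectors form a polytope $X\subset[0,1]^{1+m}$, a linear image of the occupancy measures [1].

**Training process.** In episode $t$ the agent plays $\pi_t$, and the threshold is $\alpha_t\in[0,1]^m$. We use the largest prefix violation and the largest interval violation:
$$\mathcal R_T(g)=\max_{i,\;0\le t\le T}\sum_{s\le t}\big(\alpha_{s,i}-g_i(\pi_s)\big),\qquad \mathcal W_T=\max_{i,\;I}\sum_{s\in I}\big(\alpha_{s,i}-g_i(\pi_s)\big).$$
Here $I$ ranges over intervals of episodes, including the empty one. Both quantities dominate the final violation used in [3].

**Other notation.** The operation $[\cdot]_+$ and vector inequalities act coordinatewise. For a confidence level $\delta$, put $\iota=\ln(100mSAHT^4/\delta)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\iota$. Rates quoted in $T$ and $K$ alone treat $S,A,H$ and the Slater gap as constant or logarithmic.

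## 3 Foresight with Slack: A Moving Threshold Perspective

### 3.1 Moving Thresholds and Clairvoyant Schedules

The sequence $\alpha_1,\dots,\alpha_T$ is arbitrary and fixed before play. Averaging the per-step signals of episode $t$ gives $a_t=\alpha_t+\zeta_t$. Given the past, $\zeta_t$ has mean zero and $\|\zeta_t\|_\infty\le\sigma$, for a known $\sigma\in[0,1]$.

A *schedule* is a sequence $(r_t^\circ,g_t^\circ)\in X$. Its backlog is
$$b_1=0,\qquad b_{t+1}=[b_t+\alpha_t-g_t^\circ]_+ .$$
It has *slack* $K$ if $\|b_t\|_\infty\le K$ for all $t$, which is the same as having interval violation at most $K$. Let $\mathrm{OPT}_K$ be the largest total reward of such a schedule, and put
$$\mathcal R_T^K(r)=\mathrm{OPT}_K-\sum_{t\le T}r(\pi_t).$$
For constant thresholds and $K=0$, this is the regret of [3].

**Assumption 1 (Slater condition).** For a known $\xi\in[T^{-1/2},1]$, each episode $t$ has some policy with $g(\pi)\ge\alpha_t+\xi\mathbf 1$.

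### 3.2 Optimistic Values

We use standard confidence sets [2, 17]. Appendix A constructs polytopes $\bar X_t\subset[0,1]^{1+m}$ from the past and attaches a policy to each of their points. With high probability, two properties hold.

- **(O1)** Every point of $X$ is dominated by a point of $\bar X_t$.
- **(O2)** Suppose the agent plays the policies attached to points $\bar x_t\in\bar X_t$. Then, in each coordinate and on each interval, the sum of the $\bar x_t$ exceeds the sum of the true values by at most $E_T=18HS\sqrt{AT\iota}$.

If the CMDP is known, take $\bar X_t=X$ and $E_T=0$.

### 3.3 An Augmented-Lagrangian Approach

Put $\ell_0=10+24\sigma\sqrt{T\iota}$. We assume $\ell_0\le T$, since otherwise our upper bounds are trivial. A *stream* is a sequence of points of $\bar X_t$, each computed from the past.

**Algorithm 1: Tracker at scale $\ell\in[\ell_0,T]$.** Let $\psi(z)=\frac1{mT}\sum_ie^{z_i/\ell}$ and $Q_1=0$. In episode $t$:

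1. Output $(r_t,g_t)\in\arg\min_{(r,g)\in\bar X_t}\{\ell(1-r)+\psi(Q_t-\ell g)\}$.
2. After seeing $a_t$, set $Q_{t+1}=[Q_t+a_t-g_t]_+$.

Step 1 is a convex programme of polynomial size. A tracker can run without being played, because threshold signals arrive whatever the agent does.

**Algorithm 2: RAPT.** Put $J=\lceil\log_2(T/\ell_0)\rceil$ and, for $0\le j\le J$,
$$\ell_j=\min\{2^j\ell_0,T\},\qquad D_j=\lceil56\iota\ell_j/\xi\rceil,\qquad n_j=\lceil\log_2(2D_j+1)\rceil .$$

1. Run a tracker $\mathsf T^j$ at each scale $\ell_j$. Also run a *saver*, which is a tracker at scale $\ell_0$ fed with $a_t+\frac\xi2\mathbf 1$.
2. Set $\mathsf U^0=\mathsf T^0$. For $j=1,\dots,J$, form $n_j$ copies of $\mathsf U^{j-1}$.
3. Let $\tau_n$ be the first episode at which the cumulative optimistic reward of $\mathsf T^j$ exceeds that of $\mathsf U^{j-1}$ by at least $5nD_j$. After $\tau_n$, copy $n$ follows the saver for $D_j$ episodes and then follows $\mathsf T^j$ permanently.
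4. Let $\mathsf U^j$ be the average of the copies with weights $2^{n-1}/(2^{n_j}-1)$.
5. Play the policy attached to the current point of $\mathsf U^J$.

**Key differences and their significance.** A primal-dual method responds to the price of its present debt. The tracker instead penalises the debt that would remain after playing the same policy for $\ell$ episodes. Its price and its policy therefore adjust together, which removes the term linear in $K/\ell$. The ratchet moves weight to a larger scale only after that scale has earned enough to pay for the move.

## 4 Theoretical Analysis

### 4.1 Reward Regret and Constraint Violation at One Scale

**Theorem 1 (Square law).** *Under Assumption 1, fix $K\le\ell$ and play the tracker at scale $\ell$. With probability at least $1-\delta$,*
$$\mathcal R_T^K(r)\le\frac{20\ell}{\xi}+\frac{36TK^2}{\xi\ell^2}+E_T,\qquad \mathcal W_T\le2\ell\iota+E_T .$$

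**Proof sketch.** We evaluate the tracker's optimal objective, in the true model, at the difference $Q_t-b_t$ of the two backlogs. The loss in one episode is then a *product* of a price error and a policy error. Whenever the product is positive, both factors are $O(K/\ell)$. Appendix B gives the proof.

### 4.2 Reward Regret and Constraint Violation for Unknown Slack

**Theorem 2 (All slacks at once).** *Under Assumption 1, with probability at least $1-\delta$, RAPT satisfies, simultaneously for all $K\ge0$,*
$$\mathcal R_T^K(r)\le O\!\left(\frac{\iota^2}{\xi}\big(\ell_0+T^{1/3}K^{2/3}\big)\right)+E_T,\qquad \mathcal R_T(g)\le(J+2)\ell_0\iota+E_T .$$

**Remark 1.** The violation does not depend on $K$. For a known CMDP with exact signals it is polylogarithmic, and the regret is $\tilde O((1+T^{1/3}K^{2/3})/\xi)$.

**Proof sketch.** The saver pays in advance for the debt of a larger scale. Every copy that has switched, except the latest, has already made a profit. The geometric weights let these profits cover the latest copy's loss. Appendix C gives the proof.

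### 4.3 Lower Bounds

**Theorem 3 (Minimax lower bounds).** *Let $H\ge\log_2T+6$. There is a CMDP with $S=A=2$ and $m=1$, and a range of thresholds satisfying Assumption 1 with $\xi=1/8$, with the following properties. Let $K$ be an integer with $1\le K\le T/64$. Consider any learner, even one that knows the CMDP and $K$ and sees $\alpha_t$ exactly before episode $t$.*

*(i) For some threshold sequence in this range,*
$$\mathbb E\,\mathcal R_T^K(r)+\tfrac32\,\mathbb E\Big[\sum_{t\le T}(\alpha_t-g(\pi_t))\Big]_+\ge\frac{T^{1/3}K^{2/3}}{256}.$$

*(ii) Suppose $\mathbb E\,\mathcal W_T\le B$ on every such sequence, where $K\le B\le2^{-10}T^{1/3}K^{2/3}$. Then $\mathbb E\,\mathcal R_T^K(r)\ge2^{-30}TK^2/B^2$ on one of them.*

Stochastic bandits are the special case with zero thresholds, so order $\sqrt T$ is also necessary [18]. Theorems 2 and 3 thus give the minimax rate $\tilde\Theta(\sqrt T+T^{1/3}K^{2/3})$.

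**Proof sketch.** The frontier of the CMDP follows a parabola through exponentially many points. A randomly walking threshold then makes the price of safety a martingale. The learner gains nothing on average by timing its debt, while the schedule gains at every downward step. Appendix D gives the proof.

### 4.4 Safety-Performance Trade-Off of a Given CMDP

Let $m=1$ and $F(\lambda)=\max_{(r,g)\in X}(r+\lambda g)$. A policy is *$\varepsilon$-optimal at price $\lambda$* if $r+\lambda g\ge F(\lambda)-\varepsilon$.

Fix $\rho>0$. Let $N(\varepsilon)$ be the least size of a set of policies that contains an $\varepsilon$-optimal one for every $\lambda\in[0,\rho]$. Call thresholds *admissible* if they lie in $[0,F_+'(\rho)]$, that is, if they have a Lagrange multiplier at most $\rho$. To isolate the effect of foresight, let the CMDP be known and the signals exact.

**Theorem 4 (Instance-wise price).** *For every such CMDP, $K\ge1$ and $0<\varepsilon\le\rho/2$, the following hold.*

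*(a) Some learner has $\mathcal W_T\le5KN(\varepsilon)$ and $\mathcal R_T^K(r)\le T\varepsilon$ on every admissible sequence.*

*(b) Suppose a learner has $\mathbb E\,\mathcal W_T\le B<K(N(\varepsilon)-2)/4$ on every admissible sequence. Then on one of them*
$$\mathbb E\,\mathcal R_T^K(r)\ge\frac{T\varepsilon}{2304\lceil\log_2(\rho/\varepsilon)\rceil}-\rho(K+B).$$

**Remark 2.** For small $\varepsilon$, $N(\varepsilon)$ equals the number $n$ of linear pieces of $F$ on $[0,\rho]$. Interval violation $5Kn$ therefore gives nonpositive regret, while violation below $K(n-2)/4$ forces linear regret.

**Proof sketch.** The learner assigns a band of backlog of width $O(K)$ to each policy of the cover. With fewer bands available, an adversary keeps the price oscillating across a distinction that the learner cannot afford to make. Appendix E gives the proof.

## 5 Conclusion

When only thresholds move, the worst-case value of knowing them in advance is of order $T^{1/3}K^{2/3}$. A learner can limit its loss to this order without knowing the model or $K$. For one constraint, the value in each CMDP is set by the complexity of its frontier. We have not optimised the dependence on $S,A,H$ and $\xi$, and we leave open an analogue of Theorem 4 for several constraints or an unknown model.

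## A Success Event

Let $n$ count earlier visits to $(s,a,h)$, and put $\phi=\min\{1,\sqrt{S\iota/\max\{1,n\}}\}$. Replace each empirical reward or constraint mean $\hat f$ by $\bar f=\min\{1,\hat f+\phi\}$. Allow all transitions $p'$ with $\|p'-\hat p\|_1\le2\phi$ in every row.

Let $\bar X_t$ be the set of value vectors of all pairs $(\pi,p')$ under these means. It is a linear image of the polytope of extended occupancy measures [17]. Attach to each point the policy of a pair that attains it.

We use Hoeffding's inequality and the bound $\mathbb P(\|\hat p-p\|_1\ge x)\le2^Se^{-nx^2/2}$ of [19]. They show that $|\hat f-f|\le\phi$ and $\|\hat p-p\|_1\le2\phi$ always hold, except with probability $3mSAHTe^{-\iota}$. This gives (O1).

By the value difference identity, each normalised optimistic value exceeds the true one by at most $4\,\mathbb E_{\pi,p}\sum_h\phi_h$. The widths along the realised trajectories sum to at most $3HS\sqrt{AT\iota}$. By Azuma's inequality, passing to conditional expectations adds at most $H\sqrt{2T\iota}$, except with probability $e^{-\iota}$. The widths are nonnegative, so (O2) holds on every interval.

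The *success event* also requires that, for all $i$ and all intervals $I$,
$$-\sum_{t\in I}\zeta_{t,i}\le\sigma\sqrt{2T\iota}\le\ell_0, \tag{1}$$
and that the bounds (3) below hold. These involve at most $mT^2+T^4$ applications of Azuma's inequality, each failing with probability at most $e^{-\iota}$. The success event thus has probability at least $1-\delta$. We work on it in Appendices B and C.

## B Proof of Theorem 1

Define, using the true polytope,
$$\Phi(P)=\min_{(r,g)\in X}\{\ell(1-r)+\psi(P-\ell g)\}.$$
This function is nonnegative and nondecreasing in each coordinate. For a minimiser $y=(r_y,g_y)$, put $\mu(P)=\nabla\psi(P-\ell g_y)$. Since $\|\nabla\psi\|_1=\psi/\ell$,
$$\Phi(P)/\ell-1\le\|\mu(P)\|_1\le\Phi(P)/\ell. \tag{2}$$

**Lemma 1 (One episode).** *Let $x^\circ=(r^\circ,g^\circ)\in X$, $s\in[0,1]$ and $K\le\ell$. Let $b,b'\in[0,K]^m$ satisfy $b'\ge b+\alpha_t+s\mathbf 1-g^\circ$. Put $P=Q_t-b$, $P'=Q_{t+1}-b'$ and $\mu=\mu(P)$. Then*
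$$\Phi(P')-\Phi(P)+r^\circ-r_t\le\langle\mu,\zeta_t\rangle+\|\mu\|_1\Big(\frac{2K^2}{\ell^2}+\frac{3\sigma^2}{\ell}-\frac s2\Big)+\frac1T .$$

*Proof.* Let $y$ be the minimiser at $P$. Put
$$z=P-\ell g_y,\qquad d=g_y-g_t,\qquad v=d+\zeta_t-s\mathbf 1,\qquad\beta=b/\ell .$$
Test $\Phi(P')$ with $y'=y+(x^\circ-y)/\ell\in X$. In each coordinate, either $Q_{t+1,i}=0$ and $P_i'\le0$, or $P_i'\le P_i+\zeta_{t,i}-s+g_i^\circ-g_{t,i}$. Hence $P'-\ell g_{y'}\le\max\{0,z+v\}$.

We have $|v_i|\le3\le\ell$, and $e^u-1\le u+u^2$ for $u\le1$. Therefore
$$\Phi(P')-\Phi(P)+r^\circ-r_y\le\frac1T+\ell\sum_i\mu_i(e^{v_i/\ell}-1)\le\frac1T+\sum_i\mu_i\Big(v_i+\frac{3(d_i^2+\sigma^2+s^2)}{\ell}\Big).$$

Let $\lambda=\nabla\psi(Q_t-\ell g_t)$, so that $\lambda_i=\mu_ie^{\beta_i+d_i}$. By first-order optimality, $(r_t,g_t)$ maximises $r+\langle\lambda,g\rangle$ over $\bar X_t$. By (O1),
$$r_y-r_t\le-\sum_i\mu_id_ie^{\beta_i+d_i}.$$

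Add the last two displays and use $3s^2/\ell\le s/2$. It remains to bound $d_i(1-e^{\beta_i+d_i})+3d_i^2/\ell$. Since $\beta_i+d_i\in[-1,2]$, we can write $e^{\beta_i+d_i}-1=c(\beta_i+d_i)$ with $c\in[0.6,3.2]$. As $3/\ell\le c/2$, the expression is at most
$$c\,(-d_i\beta_i-d_i^2/2)\le c\beta_i^2/2\le2K^2/\ell^2 .\qquad\blacksquare$$

Write $\xi'=\xi$ for an ordinary tracker. For the saver, write $\xi'=\xi/2$, which is the Slater gap of its shifted thresholds.

Let $b_t$ be either zero or the backlog of a fixed optimal schedule, and put $\mu_t=\mu(Q_t-b_t)$. The thresholds are fixed before play, so $\mu_t$ is predictable. Azuma's inequality gives, for all intervals $I$,
$$\sum_{t\in I}\langle\mu_t,\zeta_t\rangle\,\mathbf 1\{\|\mu_t\|_1\le18/\xi'\}\le\frac{18\sigma\sqrt{2T\iota}}{\xi'}\le\frac{1.1\,\ell}{\xi'}. \tag{3}$$
We use this for at most $(J+2)^2\le T^2$ pairs of a tracker and a sequence $b$.

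**Lemma 2 (Stability).** *For all $t$, $\Phi(Q_t)\le18\ell/\xi'$ and $\|Q_t\|_\infty\le\ell\iota$.*

*Proof.* Apply Lemma 1 to the Slater policy of episode $t$, with $b=b'=0$, $K=0$ and $s=\xi'$. The choice of $\ell_0$ gives $3\sigma^2/\ell\le\xi'/4$, so
$$\Phi(Q_{t+1})-\Phi(Q_t)\le2+\langle\mu_t,\zeta_t\rangle-\xi'\|\mu_t\|_1/4 .$$
Put $M=9\ell/\xi'$, so that $\Phi(Q_1)\le M$. By (2), whenever $\Phi(Q_t)\ge M$ the increment is at most $\langle\mu_t,\zeta_t\rangle$.

Suppose the potential first exceeds $2M$ at time $t+1$. Sum the increments from the last time it was at most $M$. By (2), all indicators in (3) equal one on this interval. Hence $\Phi(Q_{t+1})\le M+2+1.1\ell/\xi'<2M$, a contradiction.

Finally, $\Phi(Q)\ge e^{Q_i/\ell-1}/(mT)$. Together with $\ell\le T$ and $\xi\ge T^{-1/2}$, this gives the second claim. $\blacksquare$

Now fix an optimal schedule with slack $K\le\ell$. Monotonicity and Lemma 2 give $\Phi(Q_t-b_t)\le18\ell/\xi$, so $\|\mu_t\|_1\le18/\xi$. Sum Lemma 1 with $s=0$ over any interval $I$. By (3) and $54\sigma^2T/\ell\le\ell/10$,
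$$\sum_{t\in I}(r_t^\circ-r_t)\le\frac{20\ell}{\xi}+\frac{36TK^2}{\xi\ell^2}. \tag{4}$$
The queue recursion and Lemma 2 also give
$$\sum_{t\in I}(a_t-g_t)\le\ell\iota\,\mathbf 1. \tag{5}$$
Combining (4) and (5) with (1) and (O2) proves Theorem 1. $\blacksquare$

## C Proof of Theorem 2

**Violation.** Call the largest coordinate of any prefix sum of $a_t-g_t$ the *debt* of a stream. Consider a copy at level $j$.

By (5) for the shifted signals, its first $k\le D_j$ saver episodes add at most $\ell_0\iota-k\xi/2$. Its later episodes add at most $\ell_j\iota\le D_j\xi/2$. Its debt therefore exceeds that of $\mathsf U^{j-1}$ by at most $\ell_0\iota$.

By averaging and induction, $\mathsf U^J$ has debt at most $(J+1)\ell_0\iota$. Now apply (1) and (O2).

**Regret.** Put $K_i=\ell_i^{3/2}/\sqrt T\le\ell_i$, and fix an optimal schedule for each $K_i$. Let $R_i(\mathsf U)\ge0$ be the largest optimistic regret of a stream $\mathsf U$ against schedule $i$ over all prefixes.

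Fix $j\ge1$ and write $D=D_j$. By (4), for every $i\le j$, the regret of $\mathsf T^j$ against schedule $i$ is at most $56\ell_j/\xi\le D$ on every interval. The saver phase costs a copy at most $D$ relative to $\mathsf T^j$.

*The new schedule, $i=j$.* Until it switches, a copy trails $\mathsf T^j$ by at most $5n_jD+1$. Hence
$$R_j(\mathsf U^j)\le(5n_j+3)D_j .$$
This also holds for $j=0$, by (4).

*Earlier schedules, $i<j$.* Fix $t$, write $R=R_i(\mathsf U^{j-1})$, and let $n^*$ count the times $\tau_n\le t$. Up to episode $t$:

- A copy $n>n^*$ has regret at most $R$.
- Copy $n^*$ has regret at most $R+2D$.
- For $n<n^*$, the stream $\mathsf T^j$ gains at least $5D-1\ge4D$ over $\mathsf U^{j-1}$ on $(\tau_n,\tau_{n+1}]$. It loses at most $D$ to the schedule on $(\tau_{n+1},t]$, and the saver costs at most $D$. So copy $n$ has regret at most $R-2D$.

The weight of copy $n^*$ exceeds the total weight of the earlier copies by $1/(2^{n_j}-1)\le1/(2D)$. Thus $R_i(\mathsf U^j)\le R+1$.

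By induction, $R_j(\mathsf U^J)\le(5n_j+3)D_j+J=O(\iota^2\ell_j/\xi)$ for every $j$.

Every schedule has slack $T=K_J$, so we may assume $K\le T$. Take the least $j$ with $K_j\ge K$. Then $\mathrm{OPT}_K\le\mathrm{OPT}_{K_j}$ and $\ell_j\le\max\{\ell_0,2T^{1/3}K^{2/3}\}$. Applying (O2) completes the proof. $\blacksquare$

## D Proof of Theorem 3

Put $H'=\lceil H/2\rceil$, $\kappa=H'/H\ge\frac12$ and $k^*=\lfloor\frac13\log_2T\rfloor+2$.

**Lemma 3 (A two-state parabola).** *There is a CMDP with $S=A=2$ in which every policy satisfies $r+2\theta g\le\kappa(1+\theta^2)$ for all $\theta\in[0,1]$. Moreover, $(r,g)=\kappa(1-u^2,u)$ is attained for every $u\in2^{-k^*}\mathbb Z\cap[0,1]$.*

*Proof.* The states are $e$ and $o$, and play starts at $e$. An episode runs through stages $j=k^*-1,\dots,0$ and then a final stage.

- Stage $j$ lasts $\lceil H'4^{-j-2}\rceil$ steps. State $o$ pays total reward $H'4^{-j-2}$, spread evenly, and nothing else is paid. The state changes only on the last step. From $e$ the action selects the next state, and from $o$ the next state is uniform.
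- The final stage lasts $H'$ steps with the state frozen. At $e$ the two actions pay the reward–constraint pairs $(1,0)$ and $(0,1)$. State $o$ pays $(\frac34,\frac12)$.

This uses at most $13H'/12+k^*\le H$ steps. Any remaining steps pay nothing.

Consider the payoff $r_h+2\theta g_h$. Let $e_j$ and $o_j$ be the optimal values, divided by $H'$, with $j$ stages left before the final one. Then
$$e_0=\max\{1,2\theta\},\qquad o_0=\tfrac34+\theta,$$
$$e_{j+1}=\max\{e_j,o_j\},\qquad o_{j+1}=\tfrac12(e_j+o_j)+4^{-j-2}.$$
We claim that, on $[0,1]$,
$$e_j=1+\theta^2-\operatorname{dist}(\theta,2^{-j}\mathbb Z)^2,\qquad o_j=1+\theta^2-\operatorname{dist}(\theta,2^{-j}\mathbb Z+2^{-j-1})^2 .$$
This holds for $j=0$. For the inductive step, the two distances are $d$ and $\eta-d$, where $\eta=2^{-j-1}$. Their minimum is the distance to $\eta\mathbb Z$. Also
$$\tfrac12\big(d^2+(\eta-d)^2\big)-\eta^2/4=(d-\eta/2)^2,$$
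which is the squared distance to $\eta\mathbb Z+\eta/2$. This proves the claim, and with it the stated inequality.

Near each grid point $u$, the function $e_{k^*}$ equals $1-u^2+2\theta u$. A policy that is optimal in the interior of this piece has exactly that line, so it attains the stated vector. $\blacksquare$

We use thresholds $\kappa\theta_t$ with $\theta_t\in[\frac14,\frac34]$. Their Slater gap is at least $\kappa/4\ge1/8$.

**One block.** Let $4\le k\le k^*$ and put
$$\eta=2^{-k},\qquad n=4^k/128,\qquad L=K2^k,\qquad T_k=K8^k/64\ge(n+1)L .$$
Consider a block of at least $T_k$ episodes. Let $\vartheta_1,\dots,\vartheta_{n+1}$ be a symmetric walk that starts at $\frac12$, has steps $\pm2\eta$, and is absorbed at $\frac14$ and $\frac34$. Set $\theta_t=\vartheta_j$ during the $j$th phase of $L$ episodes, and keep the last value until the block ends.

The walk has variance at most $4\eta^2n=1/32$, so it is absorbed with probability at most $\frac12$. Let $\chi_j=\mathbf 1\{\vartheta_{j+1}<\vartheta_j\}$ and $\chi_0=\chi_{n+1}=0$. Then $\mathbb E\sum_j\chi_j\ge n/4$.

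In phase $j$, the schedule plays the policy with $u_j=\vartheta_j+\eta(\chi_{j-1}-\chi_j)$. After the last phase it plays $u=\vartheta_{n+1}$. Its backlog after phase $j$ is $\kappa K\chi_j$, so it has slack $K$ and ends with no backlog. By summation by parts, its gain over the baseline $\sum_t\kappa(1-\theta_t^2)$ is
$$\kappa L\sum_j(\vartheta_j^2-u_j^2)=\kappa L\eta^2\Big(4\sum_j\chi_j-\sum_j(\chi_j-\chi_{j-1})^2\Big)\ge2\kappa L\eta^2\sum_j\chi_j .$$
The expectation of this gain is at least $L/512$.

Let $Y_t$ be the learner's signed sum of $\kappa\theta_s-g(\pi_s)$ since the block began. By Lemma 3, the learner's gain over the baseline is at most
$$2\sum_t\theta_t(Y_t-Y_{t-1})=2\theta_{\rm end}Y_{\rm end}-2\sum_{t<{\rm end}}Y_t(\theta_{t+1}-\theta_t).$$
The last sum has mean zero, because $Y_t$ is determined before the next step of the walk. The expected regret in the block is therefore at least
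$$K2^k/512-\tfrac32\,\mathbb E[Y_{\rm end}]_+ . \tag{6}$$

**Part (i).** Use one block, with the largest $k$ such that $T_k\le T$. Then $4\le k\le k^*$ and $2^k>2(T/K)^{1/3}$. By (6), the claim holds on average over the walk, and hence for some realisation.

**Part (ii).** Choose $k$ with $2^{11}B\le K2^k<2^{12}B$. Then $T_k<2^{30}B^3/K^2\le T$, so $4\le k\le k^*$. Split the horizon into $\lfloor T/T_k\rfloor\ge T/(2T_k)$ blocks with independent walks. By (6), each block contributes at least $4B-\frac32B\ge2B$. The total is at least $BT/T_k\ge2^{-30}TK^2/B^2$. $\blacksquare$

## E Proof of Theorem 4

### E.1 The Upper Bound

Take the upper envelope of the lines of a smallest cover. This gives prices $0=\lambda_0<\dots<\lambda_n=\rho$, with $n\le N(\varepsilon)$, and policies $x_j$ that are $\varepsilon$-optimal on $[\lambda_{j-1},\lambda_j]$. Let $x_{n+1}$ be optimal at $\rho$ with $g=F_+'(\rho)$, and put $\lambda_{n+1}=\rho$.

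Let $\omega=2(K+1)$, $Q_1=0$ and $Q_{t+1}=[Q_t+\alpha_t-g_t]_+$. Play $x_j$ when $Q_t\in[(j-1)\omega,j\omega)$ with $j\le n$, and play $x_{n+1}$ when $Q_t\ge n\omega$. The last policy meets every admissible threshold, so $\mathcal W_T=\max_tQ_t\le n\omega+1\le5KN(\varepsilon)$.

Define $\Phi$ by $\Phi(0)=0$ and $\Phi'=\lambda_j$ on $((j-\frac12)\omega,(j+\frac12)\omega)$ for $0\le j\le n$. Extend the slope by $0$ to the left and by $\rho$ to the right, so that $\Phi\ge0$.

For a schedule with slack $K$, put $P_t=Q_t-b_t$. Both $P_t$ and $P_{t+1}$ lie in $[Q_t-K-1,Q_t+1]$. So if $x_j$ is played, then
$$\Phi(P_{t+1})-\Phi(P_t)=\lambda(P_{t+1}-P_t)\quad\text{for some }\lambda\in[\lambda_{j-1},\lambda_j].$$
If $Q_{t+1}>0$, then $P_{t+1}-P_t\le g_t^\circ-g_t$. If $Q_{t+1}=0$, then $P_t,P_{t+1}\le1$ and we can take $\lambda=0$. In both cases
$$\Phi(P_{t+1})-\Phi(P_t)+r_t^\circ-r_t\le(r_t^\circ+\lambda g_t^\circ)-(r_t+\lambda g_t)\le\varepsilon .$$
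Summing over $t$ proves (a). $\blacksquare$

### E.2 The Lower Bound

Write $\Lambda=\lceil\log_2(\rho/\varepsilon)\rceil$.

**Lemma 4 (Separated levels).** *There are $n\ge N(\varepsilon)-1$ levels, each with a price $\lambda_i\in[0,\rho]$, an admissible threshold $u_i$, and numbers $c_i\in(0,\rho]$ and $w_i\in(0,1]$, such that:*

1. *$\lambda_{i+1}-\lambda_i\ge c_i+c_{i+1}$;*
2. *$c_iw_i\ge\varepsilon/(192\Lambda)$;*
3. *every $g\in[u_i-w_i/2,\,u_i+w_i/2]$ is attained by a policy that is $(c_iw_i/24)$-optimal at $\lambda_i$.*

*Proof.* The *gap* of an interval is the largest height of its chord above $F$. Split $[0,\rho]$ from the left into intervals of gap exactly $\varepsilon$, followed by one of gap at most $\varepsilon$.

The policies optimal at $\lambda$ have constraint values filling $\partial F(\lambda)$. Hence the supporting line parallel to a chord belongs to a policy, and that policy is $\varepsilon$-optimal throughout the interval. At least $N(\varepsilon)-1$ intervals therefore have gap $\varepsilon$.

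Let $[s,s']$ be one of them. Let $\nu=F''$, a measure of total mass at most one, and let $d(\lambda)=\min\{\lambda-s,s'-\lambda\}$. The Green function of the interval is at most $d$, so $\varepsilon\le\int_{[s,s']}d\,\mathrm d\nu$.

Points with $d\le\varepsilon/2$ contribute at most $\varepsilon/2$. The rest are covered by the $2\Lambda$ closed intervals, in the left or right half, on which $c\le d\le2c$, for $c=(s'-s)2^{-j-1}$ and $j\in[\Lambda]$. One of these has length $c$ and mass at least $\varepsilon/(8\Lambda c)$. Cut it into 24 equal closed pieces. One piece $[q,q']$ has mass $w\ge\varepsilon/(192\Lambda c)$.

Take a policy optimal at $q$ with $g=F_-'(q)$, and one optimal at $q'$ with $g=F_+'(q')$. Their constraint values differ by $w$. Both are optimal at $q$ up to $w(q'-q)=cw/24$, and so are their mixtures.

Give this level the price $q$, and as its threshold the midpoint of the two constraint values. Since $q$ is at distance at least $c$ from both $s$ and $s'$, property 1 follows. $\blacksquare$

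**The adversary.** Let $Y_t\in[0,B]$ be the learner's expected backlog after episode $t$. It is a deterministic function of $\alpha_1,\dots,\alpha_t$.

Start at level 1. At level $i$, hold the threshold at $u_i$ for a phase of $L_i=\lceil2K/w_i\rceil\le3K/w_i$ episodes. Then move up one level if $Y_t\ge(i-1)K/4$, and down one level otherwise. Since $0\le Y_t<(n-1)K/4$, the level stays in $[n]$. This defines a deterministic admissible sequence.

Let the phases have levels $i_1,\dots,i_M$, the last phase possibly incomplete. Put
$$q_j=\lambda_{i_j},\qquad\Delta_j=q_{j+1}-q_j,\qquad D=\sum_{j<M}[-\Delta_j]_+,\qquad C=\sum_{j\le M}c_{i_j}.$$
Measure rewards against the baseline that pays $F(\lambda_i)-\lambda_iu_i$ in each episode at level $i$.

**The learner's gain.** In each episode, $\mathbb E[\alpha_t-g(\pi_t)]\le Y_t-Y_{t-1}$. Let $Y_{(j)}$ be the value of $Y$ at the end of phase $j$. By the definition of $F$ and summation by parts, the learner's expected gain is at most
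$$q_MY_T-\sum_{j<M}Y_{(j)}\Delta_j .$$
A move in either direction between levels $i$ and $i+1$ satisfies
$$Y_{(j)}\Delta_j\ge\tfrac{(i-1)K}4\,\Delta_j-\tfrac K4[-\Delta_j]_+ .$$
The first terms telescope to a nonnegative number, because the path starts at level 1. The learner's gain is thus at most $\rho B+KD/4$.

**The schedule's gain.** Put $\chi_j=\mathbf 1\{\Delta_j<0\}$ for $j<M$, with $\chi_0=0$ and $\chi_M=\chi_{M-1}$. In phase $j$, play the policy from Lemma 4 with
$$g=u_{i_j}-K(\chi_j-\chi_{j-1})/L_{i_j}.$$
The backlog after phase $j$ is $K\chi_j$, so this schedule has slack $K$. Its gain is at least
$$K\sum_jq_j(\chi_j-\chi_{j-1})-\sum_j\frac{L_{i_j}c_{i_j}w_{i_j}}{24}\ge KD-\frac{KC}8 .$$

**Conclusion.** Property 1 gives $C\le\sum_{j<M}|\Delta_j|+\rho\le2D+2\rho$. Therefore
$$\mathbb E\,\mathcal R_T^K(r)\ge\tfrac34KD-\tfrac18KC-\rho B\ge\tfrac14KC-\rho(K+B).$$
Finally, property 2 gives $KC\ge\sum_jL_{i_j}c_{i_j}w_{i_j}/3\ge T\varepsilon/(576\Lambda)$, which proves (b). $\blacksquare$
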